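# The decoding transition of random doped Clifford scramblers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information thrown into a random scrambler can in principle be recovered from a small part of its output. Harlow and Hayden argued that recovery is nevertheless infeasible for generic dynamics, but proofs have been confined to specially built circuits and to oracle models. We prove it for a random circuit ensemble, assuming that learning with errors (LWE) is hard. The circuits are uniformly random Clifford layers on $n$ qudits of polynomially large prime dimension, interleaved with $t$ copies of a fixed fractional power of the phase gate. Hardness sets in when $t$ passes the entropy deficit $t_*$ of the radiation. For a message $A$ and new radiation $D$, this is $t_*=2(|D|-|A|)$. Below $t_*$, a Clifford decoder can be learned in polynomial time with no knowledge of the circuit. From $t_*+n^\gamma$ up to any polynomial depth, the radiation is computationally indistinguishable from the maximally mixed state, even given every gate. This holds for any $\gamma>0$, provided that the message and the remaining black hole have at least $n^\gamma$ qudits. For shorter messages we prove the same threshold for learning a decoder from repeated experiments.

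## I. Introduction

Unitary evolution never destroys information, but it can put information out of reach. The effort needed to retrieve it matters for error correction, quantum chaos and black-hole physics. Hayden and Preskill [1] showed that a message thrown into an old black hole is contained in the next few quanta of radiation. Harlow and Hayden [2] argued that decoding the radiation of a generic black hole takes superpolynomial time, even for an observer who knows the dynamics.

Leone, Oliviero, Lloyd and Hamma [3] studied a family that interpolates between simple and generic dynamics: random Clifford circuits doped with $t$ non-Clifford gates. They learned a Clifford decoder for moderate $t$, at a cost exponential in $t$, and proposed that decoding is lost when the circuit becomes chaotic. Their bounds show where one construction stops working. They leave open whether the decoding problem itself changes there, for decoders of every kind.

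In this paper we show that it does, for the qudit version of their model. On one side of the point where their fidelity bound fails, a decoder can be learned in polynomial time. On the other side, any efficient decoder would solve worst-case lattice problems. To our knowledge, this is the first proof of Harlow–Hayden hardness from a standard assumption for a generic ensemble of circuits whose random choices are all public. The proof needs a large local dimension, and the case of qubit Clifford+$T$ circuits remains open.

Section II summarizes the results and Sec. III reviews earlier work. Section IV gives the setting and the theorems. Section V presents the algorithm behind the main reduction. The remaining proofs are in the appendices.

## II. Overview of the problem and results

Let $q$ be an odd prime. A *random $t$-doped Clifford circuit* on $n$ qudits of dimension $q$ is

$$U_t=W_t\,G\,W_{t-1}\,G\cdots G\,W_0,\qquad G=\sum_{j=0}^{q-1}e^{i\pi\kappa j^2/q}|j\rangle\langle j|. \tag{1}$$

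The $W_j$ are independent uniform Clifford operators, and $G$ acts on the first qudit. For even integer $\kappa$, $G$ is a Clifford phase gate. For $q=2$ and $\kappa=1/2$, the formula gives the $T$ gate. For noninteger $\kappa$, it is a quadratic kick of the kind that drives the quantum sawtooth map [4]. We fix $\kappa=(1+\sqrt5)/2$, although almost every $\kappa$ works (Remark T2).

In the Hayden–Preskill experiment, Bob tries to recover a message $A$ from the early radiation and the new radiation $D$. The remaining black hole $C$ is inaccessible. For qubits, Ref. [3] gives the fidelity bound $(1+2^{2|A|+t-2|D|})^{-1}$, which stops being close to one at

$$t_*=2(|D|-|A|). \tag{2}$$

We obtain the following picture. Here $\lambda$ is the dimension of the underlying LWE problem, which may be as small as $n^\gamma$.

| Doping | Conditions | Bob is given | Result |
|---|---|---|---|
| $t<t_*$ | none | $O(n)$ runs of the experiment | He learns a Clifford decoder in polynomial time (Theorem 2) |
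| $t\ge t_*+\lambda+4$ | $\lvert A\rvert,\lvert C\rvert\ge\lambda/2+2$ | the whole circuit | He cannot efficiently recover even one qudit (Theorem 1) |
| $t\ge 2\lvert D\rvert+\lambda$ | $\lvert C\rvert\ge\lvert D\rvert+2\lambda$ | many runs of the experiment | He cannot efficiently learn a decoder (Theorem 3) |

The main hardness proof shows that a random circuit cannot be told apart from a circuit that fails to scramble. Given LWE samples, we build a circuit through which one hidden Pauli string passes almost undisturbed, from the message into the black hole. Given uniformly random data, the same procedure outputs a random circuit.

## III. Review of previous results

*Efficient decoders.* Yoshida and Kitaev [5] decode any known scrambler in time exponential in $|A|$. Yoshida [6] gives efficient decoders for Clifford scramblers. Reference [3] handles unknown doped scramblers with $\mathrm{poly}(n,2^t)$ resources. Bozanic, Higginbotham, May and Waddell [7] bound the complexity of decoding by a function exponential in the $T$-count. Bell sampling finds the stabilizers of doped states efficiently [8] and has qudit versions [9]. Theorem 2 adapts these methods. With access to the entire output, typical doped qubit circuits are now learnable at extensive $T$-count [10].

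*Hardness for designed circuits.* Harlow and Hayden [2] proved worst-case hardness assuming $\mathsf{SZK}\not\subseteq\mathsf{BQP}$. Aaronson [11] used injective one-way functions. Brakerski [12] and Bostanci et al. [13] related the existence of hard instances to quantum cryptography and to the Uhlmann transformation problem. LWE has been used to hide the entanglement produced by public circuits [14]. In these works the hard circuit is built from a cryptographic primitive.

*Hardness for generic dynamics.* Kim, Tang and Preskill [15] took the pseudorandomness of radiation as a hypothesis. Cochran and Mantri [16] proved an analogue for a Haar-random oracle, and Waddell and Xu [17] proved query lower bounds for python's lunch decoding. Oracle bounds do not constrain a decoder that reads the gates. The hardness results of Yang and Engelhardt [18] and of Gu, Oliviero and Leone [19] concern unknown dynamics or states drawn from random or cryptographic ensembles. Decoding random stabilizer codes under stochastic noise is as hard as learning parity with noise [20], but the evolution (1) has no stochastic noise. For random circuits themselves, cryptographic hardness is usually taken as a conjecture [21].

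We borrow two ideas from lattice cryptography. The first is to replace a public random object by an indistinguishable lossy one [14, 22]. The second is that LWE noise barely moves a wide wave packet [23, 24]. Our contribution is to realize both inside the unmodified ensemble (1), at every depth beyond the threshold.

## IV. Decoding quantum information from a doped scrambler

### A. Information scrambling and entropy deficit

Split the $n$ input qudits as $ABO$ and the output qudits as $CD$. Write $|XX'\rangle$ for a maximally entangled state, and let

$$|\Psi\rangle=U_t\,|RA\rangle|BB'\rangle|0\rangle_O,\qquad \rho=\mathrm{tr}_{RC}|\Psi\rangle\langle\Psi|. \tag{3}$$

Bob holds $B'D$, in the state $\rho$. The Hayden–Preskill setting is $O=\emptyset$. The Harlow–Hayden setting is $A=B=\emptyset$. Define

$$s=2|A|+|O|,\qquad t_*=2|D|-s. \tag{4}$$

This reduces to Eq. (2) in the first setting and to $t_*=|D|-|C|$ in the second. The rank of $\rho$ is at most $q^{|A|+|C|}$, which is a fraction $q^{-t_*}$ of its dimension. Thus for $t_*>0$ the radiation is statistically far from maximally mixed, with an entropy deficit of at least $t_*$ qudits.

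A decoder is a channel from $B'D$ to a register $R'$. Its fidelity is the probability that $RR'$ is found in the state $|RR'\rangle$. The ensemble (1) is an exact unitary 2-design. Hence, for $O=\emptyset$ and every $t$, decoders with average fidelity $1-O(q^{|A|-|D|})$ exist [1]. Only their efficiency is in question.

For $O=\emptyset$, let $J=\mathrm{tr}_C|\Psi\rangle\langle\Psi|$. One copy of $J$ is one run of the experiment in which Bob also keeps the reference $R$.

### B. Learning with errors

Let $\mathbb F=\mathbb F_q$. Let $\chi$ be an efficiently samplable distribution on the integers in $[-\beta,\beta]$, with $\beta\ge1$. The LWE problem in dimension $\lambda$ is to distinguish $(\mathsf A,\mathsf A\sigma+e)$ from a uniformly random pair. Here $\mathsf A$ is a uniform matrix over $\mathbb F$ with $\lambda$ columns, $\sigma\in\mathbb F^\lambda$ is uniform, and $e$ has independent entries from $\chi$. The advantage $\mathrm{Adv}$ of a distinguisher is the absolute difference of its two acceptance probabilities.

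The standard choice of $\chi$ is a Gaussian of width of order $\sqrt\lambda$, truncated at $\beta=\lambda$. For this choice, an efficient distinguisher with non-negligible advantage yields an efficient quantum algorithm that approximates the length of the shortest vector of any $\lambda$-dimensional lattice within a factor $\tilde O(q\sqrt\lambda)$ [23, 25]. Our reductions hold for every $\chi$. Throughout,

$$\varepsilon=7\beta^{1/2}q^{-1/4}. \tag{5}$$

### C. Main result

> **Main claim:** Assume that LWE is hard. Once the number of non-Clifford gates exceeds the entropy deficit of the radiation by $n^\gamma$, no efficient observer can detect that deficit, even with a full description of the circuit.

*Remark M1.—* The observer may use arbitrary gates, ancillas and measurements.

*Remark M2.—* Both the inaccessible input and the inaccessible output must be large. If $C=\emptyset$, Bob inverts $U_t$. If $O=\emptyset$ and $A$ is small, he runs the decoder of Ref. [5].

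**Theorem 1 (Pseudorandom radiation).** *Let $1\le\lambda\le\mu-2$, where*

$$\mu=\min\{\,t-t_*,\ t,\ s,\ 2|C|\,\}.$$

*Let $\mathcal A$ be a quantum algorithm that receives the list $W_0,\dots,W_t$ and one copy of either $\rho$ or the maximally mixed state on $B'D$. There is a distinguisher $\mathcal B$ for LWE in dimension $\lambda$, with $2t$ samples, such that*

$$\mathrm{Adv}(\mathcal A)\le 2\,\mathrm{Adv}(\mathcal B)+3t\varepsilon. \tag{6}$$

*It calls $\mathcal A$ once and uses additional time $\mathrm{poly}(n,t,\log q)$.*

**Corollary 1 (Hardness of decoding).** *In each of the following tasks, a decoder that is given the circuit has average fidelity at most $q^{-2}+2\,\mathrm{Adv}(\mathcal B)+3t\varepsilon$. Here $\mathcal B$ is an LWE distinguisher in dimension $\lambda$ that calls the decoder once.*

*(i) Hayden–Preskill: recovering one fixed qudit of the message, when $|D|\ge|A|$ and $2|A|,\ 2|C|,\ t-t_*\ge\lambda+4$.*

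*(ii) Harlow–Hayden: extracting the entangled partner of one fixed qudit of $D$ from the rest of $D$, when $|D|\ge|C|$ and $2|C|,\ t-t_*\ge\lambda+2$.*

*Proof.* In (i), count the chosen qudit as part of $B$, so that the distinguisher holds its reference. This lowers $s$ by two and raises $t_*$ by two. In both cases $\mu\ge\lambda+2$. Let $\mathcal A$ run the decoder and test for the maximally entangled pair. On the maximally mixed state, the test passes with probability exactly $q^{-2}$. Now apply Theorem 1. ∎

*Remark T1.—* Take $\beta=\lambda=\lceil n^\gamma\rceil$, any polynomial $t$ allowed by the theorem, and a prime $q\in[t^{10},2t^{10}]$. Then $t\varepsilon\le7/t$, each qudit occupies $O(\log n)$ qubits, and the lattice approximation factor is polynomial. For superpolynomial $q$, the error term is negligible. If $\mu=\Theta(n)$ and LWE requires exponential time, so does decoding.

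*Remark T2.—* The value of $\kappa$ enters only through Eq. (8) below. For any irrational $\kappa$ with bounded partial quotients, only the constant in Eq. (5) changes. For Lebesgue-almost every $\kappa$, $\varepsilon$ acquires a factor $q^{o(1)}$.

The next theorem shows that the threshold cannot be lowered.

**Theorem 2 (Learning below the threshold).** *Let $O=\emptyset$, $t<t_*$ and $0<\eta\le1/4$. With probability at least $1-q^{t-t_*}$ over $U_t$, the following holds. From $O((n+\log\delta^{-1})/\eta)$ copies of $J$, one can learn with probability $1-\delta$ a Clifford decoder of fidelity at least $1-\eta$. The running time is polynomial in $n$, $\log q$, $\eta^{-1}$ and $\log\delta^{-1}$.*

For long messages, Corollary 1 rules out learning above the threshold under every form of access to $U_t$. For short messages a known circuit can be easy to decode, but an unknown one is still hard.

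**Theorem 3 (Learning above the threshold).** *Let $O=\emptyset$, $|D|,\lambda\ge1$, $t\ge2|D|+\lambda$ and $|C|\ge|D|+2\lambda$. Let $\mathcal A$ receive no description of the circuit, and $N$ copies of either $J$ or the maximally mixed state. There is an LWE distinguisher $\mathcal B$ in dimension $\lambda$, with overhead $\mathrm{poly}(n,t,N,\log q)$, such that*

$$\mathrm{Adv}(\mathcal A)\le(t+N)\,\mathrm{Adv}(\mathcal B)+O(Nt\varepsilon).$$

*Remark T3.—* A decoder learned from $N-1$ copies can be tested on the last copy. Its fidelity therefore exceeds the trivial value $q^{-2|A|}$ by at most this bound. For superpolynomial $q$, this covers every polynomial $N$. If $|A|\le\lambda$, the condition on $t$ follows from $t\ge t_*+3\lambda$. So when $|C|\ge|D|+2\lambda$, learning from copies of $J$ has its transition at $t_*+O(\lambda)$ for every message length.

## V. The planting algorithm

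### A. Technical preliminaries

Let $\omega=e^{2\pi i/q}$, $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=\omega^j|j\rangle$. A *label* $x=(a,b)\in\mathbb F^{2n}$ defines the Pauli operator $P(x)=\omega^{a\cdot b/2}X^aZ^b$. With $[x,x']=a\cdot b'-b\cdot a'$, we have

$$P(x)P(x')=\omega^{-[x,x']/2}P(x+x').$$

Write $\mathbb L(\Lambda)$ for the labels supported on a subsystem $\Lambda$, and $x_\Lambda$ for the corresponding part of $x$.

We use the following standard facts [26]. Up to a phase, a Clifford operator $V$ is specified by a Pauli factor and a symplectic matrix $M$, with $VP(x)V^\dagger\propto P(Mx)$. For uniform $V$ these are independent and uniform, and $Mx$ is a uniform nonzero label for each $x\neq0$. Every injective linear map that preserves $[\cdot,\cdot]$ on a subspace extends to a symplectic matrix, and a uniform extension can be sampled efficiently. Clifford operators, Pauli measurements and $G$ can be implemented in time $\mathrm{poly}(n,\log q)$ with exponentially small error, which we neglect.

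Put $V_j=W_t\cdots W_j$ and $G_j=V_jGV_j^\dagger$. Then

$$U_t=KV_0,\qquad K=G_t\cdots G_1. \tag{7}$$

The $V_j$ are again independent and uniform, and either list is easily computed from the other. Let $M$ be the symplectic matrix of $V_0$. The *axis* $p_j$ of the $j$th gate is the label of $V_jZ_1V_j^\dagger$, so $G_j$ is a function of $P(p_j)$. The axes are independent uniform nonzero labels.

Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm, normalized so that unitaries have norm one. Define $\mathrm{dist}(U,U')=\min_\phi\|U-e^{i\phi}U'\|_2$.

### B. The structure of doped Clifford circuits: approximately preserved Pauli strings

Reference [3] works with the Pauli strings that $U_t$ maps exactly to Pauli strings. We need those that it maps approximately to Pauli strings.

Choose consecutive continued-fraction convergents $b_1/a_1$ and $b_2/a_2$ of $\kappa$ with $a_1<\sqrt q\le a_2$. All four integers are Fibonacci numbers, and

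$$a_2<2\sqrt q,\qquad |\kappa a_i-b_i|\le q^{-1/2},\qquad a_1b_2-a_2b_1=\pm1. \tag{8}$$

Call a pair $(u,v)$ *soft* if it equals $e(a_1,b_1)+e'(a_2,b_2)$ for integers $|e|,|e'|\le\beta$. We use the same word for its reduction modulo $q$.

**Lemma 1.** *Suppose that labels $x_0,\dots,x_t$ and soft pairs $(u_j,v_j)$ satisfy*

$$[x_{j-1},p_j]=u_j,\qquad x_j=x_{j-1}+v_jp_j\qquad(1\le j\le t).$$

*Then $\mathrm{dist}\big(KP(x_0)K^\dagger,P(x_t)\big)\le t\varepsilon$.*

*Proof.* Let $\theta=\beta/\sqrt q$. By Eq. (8), a soft pair of integers has $|u|/q\le3\theta$ and $|\kappa u-v|\le2\theta$. If $0\le j+u<q$, then

$$GX^uG^\dagger|j\rangle=e^{i\pi\kappa u^2/q}\,e^{2\pi i\kappa uj/q}|j+u\rangle,\qquad X^uZ^v|j\rangle=e^{2\pi ivj/q}|j+u\rangle.$$

Remove the constant phase. The squared difference of the two amplitudes is then at most $\min\{4,(4\pi\theta)^2\}\le8\pi\theta$. The other values of $j$ form a fraction at most $3\theta$, and each contributes at most $4$. Hence

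$$\mathrm{dist}(GX^uG^\dagger,X^uZ^v)^2\le(8\pi+12)\theta\le\varepsilon^2.$$

The exponent of $X_1$ in $V_j^\dagger P(x)V_j$ is $[x,p_j]$, and $G$ commutes with every other factor. Therefore $\mathrm{dist}(G_jP(x_{j-1})G_j^\dagger,P(x_j))\le\varepsilon$. Unitary invariance and the triangle inequality give the claim. ∎

### C. Planting a Pauli string in a random circuit

*Main idea.—* Arrange $2t$ LWE samples as the matrix $(\mathsf A\,|\,\mathsf A\sigma+e)$. It has $m=\lambda+1$ columns and maps $w=(-\sigma,1)$ to the short vector $e$. Since $w$ is unknown, we propagate $m$ labels through the circuit, one for each column. We choose the axes so that their combination with coefficients $w$ satisfies Lemma 1. The $D$-parts of the axes steer the endpoint of this string. The $C$-parts impose the required commutators.

The determinant in Eq. (8) is essential. It makes $(e,e')\mapsto(u,v)$ a bijection of $\mathbb F^2$, so uniform data give uniform pairs $(u,v)$.

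Bold symbols denote matrices with $m$ columns, and $[\mathbf Q,p]$ is computed column by column.

---

**Input:** $\mathbf E,\mathbf E'\in\mathbb F^{t\times m}$, $\ x_B\in\mathbb L(B)$, $\ y\in\mathbb L(D)$.

**Output:** a circuit $V_0,\dots,V_t$, or "abort".

(I) Set $\mathbf u=a_1\mathbf E+a_2\mathbf E'$ and $\mathbf v=b_1\mathbf E+b_2\mathbf E'$, with rows $\mathbf u_j$ and $\mathbf v_j$. Abort if $\operatorname{rank}\mathbf v<m$.

(II) Let $\mathcal S$ be the $s$-dimensional space spanned by $\mathbb L(A)$ and the $Z$-type labels on $O$. Draw $\mathbf X$ with $m$ independent uniform columns in $\mathcal S$, and add $x_B$ to its last column. Draw $V_0$ uniformly and set $\mathbf Q_0=M\mathbf X$.

(III) Draw $h_1,\dots,h_t\in\mathbb L(D)$ uniformly subject to

$$(\mathbf Q_0)_D+\sum_jh_j\mathbf v_j=(0|\cdots|0|y). \tag{9}$$

(IV) For $j=1,\dots,t$:

- (a) Abort if $\operatorname{rank}(\mathbf Q_{j-1})_C<m$.
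- (b) Draw $p_j$ uniformly subject to $(p_j)_D=h_j$ and $[\mathbf Q_{j-1},p_j]=\mathbf u_j$. Abort if $p_j=0$.
- (c) Set $\mathbf Q_j=\mathbf Q_{j-1}+p_j\mathbf v_j$.

(V) For each $j\ge1$, draw $V_j$ uniformly among the Clifford operators with axis $p_j$.

---

The rank conditions make every linear system solvable, so the algorithm runs in time $\mathrm{poly}(n,t,\log q)$. Its analysis in Appendix A proves Theorem 1. It also shows that one cannot efficiently certify from its gates that a random circuit releases the message.

**Corollary 2.** *Let $O=\emptyset$ and $1\le\lambda\le\mu-2$. Run the algorithm on LWE samples with $x_B=y=0$. Any test distinguishes its output from the ensemble (1) with advantage at most $\mathrm{Adv}(\mathcal B)+8t/q$, where the LWE distinguisher $\mathcal B$ calls the test once. Yet for every circuit it outputs, all decoders, efficient or not, have fidelity at most $9(t\varepsilon)^{2/3}$.*

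## VI. Conclusions

For random doped Clifford circuits on large qudits, the breakdown of the decoder of Ref. [3] marks a computational transition. The information is present in the radiation at every $t$. It is easy to extract while $t$ is below the entropy deficit, and under LWE it is inaccessible soon afterwards. This gives a random circuit model in which the hardness proposed in Ref. [2] and the pseudorandomness assumed in Ref. [15] follow from worst-case lattice assumptions.

Two questions remain. The first concerns qubits. Our proof uses two noncommuting Pauli operators, $X^{a_1}Z^{b_1}$ and $X^{a_2}Z^{b_2}$, that both nearly stabilize $G|+\rangle$. Anticommuting qubit Pauli operators cannot both have expectation above $1/\sqrt2$ in modulus, so Clifford+$T$ circuits need a different idea. The second is whether Theorem 3 extends to learners who choose the entire input state, including the interior of the black hole.

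## Appendix A: Proof of Theorem 1

We state two lemmas, prove them, and then combine them. Throughout, $m=\lambda+1\le\mu-1$ and $\Delta=t-t_*=s+t-2|D|$. Define the linear map

$$\Phi:\mathcal S\oplus\mathbb F^t\to\mathbb L(D),\qquad\Phi(x,v)=\Big(Mx+\sum_jv_jp_j\Big)_D. \tag{A1}$$

**Lemma 2.** *Fix $x_B$ and $y$. If $\mathbf E,\mathbf E'$ are uniform, the output of the planting algorithm is within total variation distance $8t/q$ of the ensemble (1).*

**Lemma 3.** *Suppose that some $w\in\mathbb F^m$ with $w_m=1$ makes all entries of $\mathbf Ew$ and $\mathbf E'w$ lie in $[-\beta,\beta]$. Let $\Xi=P(x_B)^*_{B'}\otimes P(y)_D$. Conditioned on not aborting, the expected trace distance between $\rho$ and $\Xi\rho\,\Xi^\dagger$ is at most $t\varepsilon$.*

**Proof of Lemma 2.** Given $M$ and the axes $p=(p_1,\dots,p_t)$, the algorithm draws the rest of the circuit from the correct conditional distribution. It suffices to study $(M,p)$.

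Call $(M,p,\mathbf X,\mathbf v)$ a *transcript*. It determines every $\mathbf Q_j$, and hence $\mathbf u$. Call it *good* if it satisfies Eq. (9), triggers no abort condition, and makes $\Phi$ surjective.

By Eq. (8), $(\mathbf u,\mathbf v)$ is uniform. Step (III) chooses among $q^{2|D|(t-m)}$ solutions, and each step (IV)(b) among $q^{2|C|-m}$ solutions. So the algorithm produces each good transcript with probability

$$\frac{q^{-sm}\,q^{-2tm}\,q^{-2|D|(t-m)}\,q^{-t(2|C|-m)}}{|\mathrm{Sp}(2n,\mathbb F)|}=\frac{q^{-2nt}\,q^{-m\Delta}}{|\mathrm{Sp}(2n,\mathbb F)|}. \tag{A2}$$

Now consider a second experiment. First draw $M$ and $p_1,\dots,p_t\in\mathbb F^{2n}$ uniformly. If $\Phi$ is surjective, draw $(\mathbf X,\mathbf v)$ uniformly subject to Eq. (9). After subtracting $x_B$ from the last column, each column of $(\mathbf X,\mathbf v)$ ranges over a coset of $\ker\Phi$, which has $q^\Delta$ elements. So each good transcript again has probability (A2).

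Restrict the second experiment to good transcripts. The resulting measure on $(M,p)$ is dominated by the law of the algorithm's output. It is also dominated by the true law, in which the axes are uniform and nonzero. The distance between these two laws is therefore at most the probability that the second experiment is not good. We bound this probability in three parts.

*Zero axes.* Some $p_j$ vanishes with probability at most $tq^{-2n}\le tq^{-\mu}$.

*Surjectivity.* If $\Phi$ is not surjective, some nonzero $f\in\mathbb L(D)$ is orthogonal to $M\mathcal S$ and to all the $p_j$. For fixed $f$ this has probability at most $q^{-s-t}$. The total is at most $q^{-\Delta}\le q^{-\mu}$.

*Ranks.* A rank condition fails only if $\mathbf vw=0$ or $(\mathbf Q_jw)_C=0$ for some $w\ne0$ and some $0\le j<t$. Fix $w$, and condition on $(M,p)$ with $\Phi$ surjective. Then $(\mathbf Xw-w_mx_B,\mathbf vw)$ is uniform on a coset of $\ker\Phi$. The two quantities are affine functions of this pair, with linear parts

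$$\ell(x,v)=v,\qquad\ell_j(x,v)=\Big(Mx+\sum_{i\le j}v_ip_i\Big)_C.$$

An affine function with linear part $\ell$ vanishes on at most $|\ker\Phi\cap\ker\ell|$ of the $q^\Delta$ points of the coset. It remains to average these kernel sizes over $(M,p)$.

For $x\ne0$, we have $(Mx)_D=0$ with probability at most $q^{-2|D|}$. Hence

$$\mathbb E\,|\ker\Phi\cap\ker\ell|\le1+q^{s-2|D|}=1+q^{\Delta-t}.$$

For $\ell_j$, first take $(x,v_1,\dots,v_j)\ne0$. The label $Mx+\sum_{i\le j}v_ip_i$ is independent of the later axes, and takes each value with probability at most $2q^{-2n}$. Given the later axes, the equations $\ell_j=0$ and $\Phi=0$ prescribe it completely. These pairs contribute at most $2q^{s+t-2n}$. There are at most $q^t$ other nonzero pairs, and each lies in $\ker\Phi$ with probability $q^{-2|D|}$. Thus

$$\mathbb E\,|\ker\Phi\cap\ker\ell_j|\le1+2q^{\Delta-2|C|}+q^{\Delta-s}.$$

Divide by $q^\Delta$ and sum over $w$ and $j$. A rank condition fails with probability at most $(2+4t)q^{m-\mu}$.

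The three parts add up to at most $8tq^{m-\mu}\le8t/q$. ∎

**Proof of Lemma 3.** Put $x=\mathbf Xw\in\mathcal S+x_B$ and $x_j=\mathbf Q_jw$. The pairs $(\mathbf u_jw,\mathbf v_jw)$ are soft, and step (IV) gives the hypotheses of Lemma 1. Equation (9) gives $(x_t)_D=y$. So for some $\phi$,

$$\mathcal E=KP(x_0)K^\dagger-e^{i\phi}P(x_t)\qquad\text{satisfies}\qquad\|\mathcal E\|_2\le t\varepsilon.$$

The Pauli factor of $V_0$ is independent of $\mathcal E$, of $K$ and of the abort conditions. Averaging over it makes the marginal of $|\Psi\rangle$ on $CD$ maximally mixed. Hence

$$\mathbb E\,\big\|\mathcal E|\Psi\rangle\big\|^2=\|\mathcal E\|_2^2\le(t\varepsilon)^2. \tag{A3}$$

Since $x_0=Mx$, we have $KP(x_0)K^\dagger\propto U_tP(x)U_t^\dagger$. The $O$-part of $P(x)$ fixes $|0\rangle_O$. Its other parts can be transposed onto $R$ and $B'$, so

$$KP(x_0)K^\dagger|\Psi\rangle\propto P(x_A)^T_R\otimes P(x_B)^T_{B'}\,|\Psi\rangle. \tag{A4}$$

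By Eq. (A3), this unit vector is within expected distance $t\varepsilon$ of $P(x_t)|\Psi\rangle$, up to a phase. Trace distance is at most Euclidean distance. Trace out $RC$ and conjugate both states by $P(x_B)^*_{B'}$. The two states become $\rho$ and $\Xi\rho\,\Xi^\dagger$. ∎

**Proof of Theorem 1.** The distinguisher $\mathcal B$ splits its $2t\times m$ input into $\mathbf E$ and $\mathbf E'$. It draws $x_B$ and $y$ uniformly and runs the planting algorithm. After an abort it outputs a random bit. Otherwise it prepares $\rho$ by running the circuit, and draws a bit $b$. It gives $\mathcal A$ the circuit and the state $\Xi^b\rho\,\Xi^{-b}$, and accepts if $\mathcal A$ answers $b$.

On LWE samples, Lemma 3 applies with $w=(-\sigma,1)$. So $\mathcal B$ accepts with probability within $t\varepsilon/2$ of $1/2$.

On uniform input, Lemma 2 lets us replace the circuit, at a cost $8t/q$, by a random circuit independent of $\Xi$. The operator $\Xi$ is a uniform Pauli operator on $B'D$ and is hidden from $\mathcal A$. So for $b=1$, $\mathcal A$ receives the maximally mixed state. The acceptance probability then differs from $1/2$ by $\mathrm{Adv}(\mathcal A)/2$.

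It follows that $\mathrm{Adv}(\mathcal A)\le2\,\mathrm{Adv}(\mathcal B)+t\varepsilon+16t/q$. Since $16/q\le2\varepsilon$, this gives Eq. (6). ∎

**Proof of Corollary 2.** Indistinguishability follows from Lemma 2. For the fidelity bound, assume $t\varepsilon\le1$, since otherwise there is nothing to prove.

With $O=\emptyset$, the marginal on $CD$ is maximally mixed, so Eq. (A3) holds without averaging. The label $x\in\mathbb L(A)$ is nonzero because $\mathbf Q_0$ has rank $m$, and $x_t$ is supported on $C$. By Eq. (A4), some unitary $Y\propto P(x)^*_R\otimes P(x_t)_C$ satisfies $\|Y|\Psi\rangle-|\Psi\rangle\|\le t\varepsilon$. The same holds for the state $|\Psi'\rangle$ obtained by applying an isometric dilation of any decoder.

Let $\Pi$ project onto $|RR'\rangle$, and let $\mathcal F=\|\Pi|\Psi'\rangle\|^2$. For $k\le q$, the projectors $Y^{-j}\Pi Y^j$ with $0\le j<k$ are mutually orthogonal. Each retains a component of $|\Psi'\rangle$ of norm at least $\sqrt{\mathcal F}-kt\varepsilon$. Hence $\sqrt{\mathcal F}\le k^{-1/2}+kt\varepsilon$. Take $k=\lceil(t\varepsilon)^{-2/3}\rceil\le q$. ∎

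## Appendix B: Proof of Theorem 2

*Exact stabilizers.* Each nonzero $(x,v)$ lies in $\ker\Phi$ with probability at most $q^{-2|D|}$. (Condition on all but one nonzero summand in Eq. (A1); the remaining summand is a uniform nonzero label.) More precisely, this bound holds after averaging: a sum of independent uniform nonzero labels is invariant under the symplectic group, and the following count gives the estimate we need. Such a sum has vanishing $D$-part with probability at most $q^{2|C|}/(q^{2n}-1)\le2q^{-2|D|}$. A nontrivial kernel contains at least $q-1\ge2$ nonzero vectors. So $\Phi$ is injective except with probability $q^{s+t-2|D|}=q^{t-t_*}$.

Assume that $\Phi$ is injective, so that its adjoint is surjective. For every $a\in\mathbb L(A)$, there is then a $y\in\mathbb L(D)$ with $(M^{-1}y)_A=a$ and $[y,p_j]=0$ for all $j$. Such a $P(y)$ commutes with $K$, so $U_t^\dagger P(y)U_t\propto P(M^{-1}y)$. Thus $J$ is supported in an eigenspace of $P(M^{-1}y)^*_{RB'}\otimes P(y)_D$. Consequently the subspace

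$$\Sigma=\{g\in\mathbb L(RB'D):\ |\mathrm{tr}\,JP(g)|=1\}$$

projects onto $\mathbb L(R)$.

*Sampling.* We use a qudit form of Bell difference sampling, in the spirit of Refs. [8, 9]. Choose $\alpha_1=1$ and $\alpha_2,\alpha_3\in\mathbb F$ with $\sum_i\alpha_i^2=0$. These exist for every odd prime and can be found efficiently. The operators $\hat P(g)=\bigotimes_{i=1}^3P(\alpha_ig)$ satisfy $\hat P(g)\hat P(g')=\hat P(g+g')$. Measuring them jointly on $J^{\otimes3}$ returns a linear functional $\xi$, with eigenvalues $\omega^{\xi(g)}$.

Let $\zeta$ be the difference of two independent outcomes. Then

$$\mathbb E\,\omega^{\zeta(g)}=\prod_i|\mathrm{tr}\,JP(\alpha_ig)|^2.$$

So $\zeta$ always vanishes on $\Sigma$. Averaging over a subspace $L$ gives

$$\Pr[\zeta|_L=0]\le\frac1{|L|}\sum_{g\in L}|\mathrm{tr}\,JP(g)|^2. \tag{B1}$$

Draw $O((n+\log\delta^{-1})/\eta)$ samples of $\zeta$, and let $\hat\Sigma\supseteq\Sigma$ be their common kernel. The dimension of the kernel starts at no more than $4n$. As long as $\Pr[\zeta|_{\hat\Sigma}\ne0]>\eta$, each sample lowers it with probability greater than $\eta$. By a Chernoff bound, the final space satisfies $\Pr[\zeta|_{\hat\Sigma}=0]\ge1-\eta$, except with probability $\delta/2$.

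Choose $L\subseteq\hat\Sigma$ projecting bijectively onto $\mathbb L(R)$. The right side of Eq. (B1) is at least $1-\eta\ge3/4$.

*The labels in $L$ commute.* Otherwise, in a suitable Clifford basis, $L$ is the direct sum of all labels of one qudit and a space $L'$ on the other qudits. For $g'\in L'$, the one-qudit operator $\tau=\mathrm{tr}_{\rm rest}[JP(g')]$ has trace norm at most one. Summing over the $q^2$ one-qudit labels gives

$$\sum_g|\mathrm{tr}\,\tau P(g)|^2=q\,\mathrm{tr}\,\tau^\dagger\tau\le q.$$

The right side of Eq. (B1) would then be at most $1/q$, a contradiction.

*The decoder.* By Parseval's identity, the right side of Eq. (B1) is the collision probability of the joint measurement of $L$. So one outcome has probability at least $1-\eta$. Identify it from $O(\log\delta^{-1})$ further copies, with error probability $\delta/2$.

Write $L=\{(a,f(a)):a\in\mathbb L(R)\}$, and define $\bar a$ by $P(\bar a)=P(a)^*$. Commutativity gives

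$$[f(a),f(a')]=-[a,a']=[\bar a,\bar a'].$$

Hence a Clifford operator on $B'D$ maps each $f(a)$ to $\bar a$ on a register $R'$ of $|A|$ qudits. It turns the measurement of $L$ into a Bell measurement on $RR'$. A further Pauli operator on $R'$ turns the likely outcome into $|RR'\rangle$. The resulting Clifford decoder has fidelity at least $1-\eta$. ∎

## Appendix C: Proof of Theorem 3

We show that copies of $J$ can be prepared approximately from noisy classical data, and that these data are pseudorandom.

Prepending a known circuit to $U_t$ amounts to applying its transpose to $RB'$, which fixes the maximally mixed state. So we may assume $t=2|D|+\lambda$. Then $2|C|\ge t+3\lambda$.

*Step 1: spectator qudits.* Let $H$ be the matrix with columns $(p_j)_D$. Let $\Gamma$ be strictly lower triangular, with $\Gamma_{ji}=[p_i,p_j]$ for $i<j$.

Generate the axes as follows. Draw $(\Gamma,H)$ uniformly, and then draw each $(p_j)_C$ uniformly subject to its commutators with the earlier axes. While the earlier $C$-parts are linearly independent, this produces a uniform new axis. A dependence occurs with probability at most $q^{t-2|C|}$.

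The prescribed Gram matrix of the $C$-parts is a uniform alternating matrix. It annihilates a fixed nonzero vector with probability $q^{1-t}$, so its kernel has expected size at most $1+q$. By Markov's inequality, its corank exceeds $\lambda$ with probability $O(1/q)$. We abort in either exceptional event, at a total cost $O(1/q)$.

The labels on $C$ that commute with all axes now form a space of dimension at least $3\lambda$, whose radical has dimension at most $\lambda$. This space contains a symplectic subspace of dimension $2\lambda$. A Clifford change of basis on $C$ affects neither $J$, nor $(\Gamma,H)$, nor the uniformity of $V_0$. So we may assume that $K$ acts trivially on $\lambda$ *spectator* qudits of $C$.

Let $\mathbb L'$ be the labels on the other $n-\lambda$ qudits. The axes, together with a basis of $\mathbb L(D)$, are linearly independent in $\mathbb L'$. Hence the map

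$$\pi:\mathbb L'\to\mathbb F^t\oplus\mathbb L(D),\qquad\pi(x)=\big(([x,p_j])_j,\ x_D\big)$$

is surjective.

*Step 2: a hidden linear map.* Write $V_0=V_\Theta V'$. Here $V'$ is a uniform Clifford operator, and $\Theta:\mathbb F^\lambda\to\mathbb L'$ is an independent uniform linear map. The Clifford operator $V_\Theta$ is the product of controlled Pauli gates that applies $P(\Theta z)$, up to a phase, when the spectators are in the state $|z\rangle$. Then $V_0$ is uniform.

For $x\in\mathbb L'$, let $J(x)$ be the Choi state of $KP(x)$ on the non-spectator qudits, with their part of $C$ traced out. The spectators are untouched by $K$ and are then discarded, so they may be measured in the computational basis. Therefore

$$J=V'^{\,T}\Big(\mathbb E_z\,|z\rangle\langle z|\otimes J(\Theta z)\Big)V'^{\,*}, \tag{C1}$$

where $z$ is uniform and $V'^{\,T}$ acts on $RB'$.

A label in $\ker\pi$ commutes with all axes and is supported on $C$. So $J(x)$ depends only on $r=\pi(x)$, and we denote it by $J[r]$. It can be prepared efficiently from $r$ and $K$. The matrix $\tilde\Theta=\pi\Theta$ is uniform and independent of $K$ and $V'$.

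*Step 3: adding noise.* For $e,e'\in[-\beta,\beta]^t$, put $u=a_1e+a_2e'$ and $v=b_1e+b_2e'$. Define

$$\nu(e,e')=(u-\Gamma v,\ -Hv).$$

Suppose $\pi(x_0)=\nu(e,e')$. The labels $x_j=x_0+\sum_{i\le j}v_ip_i$ satisfy the hypotheses of Lemma 1, and $(x_t)_D=0$. So for every $x$,

$$\mathrm{dist}\big(KP(x+x_0),\,P(x_t)KP(x)\big)\le t\varepsilon.$$

This quantity is the distance between the two Choi vectors, up to a phase. Since $P(x_t)$ acts only on $C$, the states $J[r+\nu(e,e')]$ and $J[r]$ are within trace distance $t\varepsilon$.

By Eq. (C1), the $N$ copies of $J$ can therefore be prepared, up to error $Nt\varepsilon$, from the data

$$\Gamma,\quad H,\quad\big(z_i,\ r_i=\tilde\Theta z_i+\nu(e_i,e_i')\big)_{i=1}^N, \tag{C2}$$

where the $z_i$ are uniform and the $e_i,e_i'$ have independent entries from $\chi$. The preparation draws $K$ and $V'$ itself.

If the $r_i$ are replaced by independent uniform vectors, the same preparation gives the maximally mixed state. Indeed, averaging $J(x)$ over $x$ completely depolarizes its reference qudits, and its marginal on $D$ is maximally mixed.

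*Step 4: the data are pseudorandom.* The triangular matrix $T=a_2I-b_2\Gamma$ is invertible, since $0<a_2<q$. Apply to each $r_i$ the invertible map

$$(f,g)\mapsto(T^{-1}f,\ g+b_2HT^{-1}f).$$

It sends $\nu(e,e')$ to $(e'+\Omega e,\ \tilde He)$, where

$$\Omega=T^{-1}(a_1I-b_1\Gamma),\qquad\tilde H=(a_1b_2-a_2b_1)\,HT^{-1}.$$

By Eq. (8), $\tilde H$ is uniform and independent of $\Gamma$. So the data (C2) are efficiently interconvertible with

$$\Gamma,\quad\tilde H,\quad\big(z_i,\ \ \Theta_1z_i+e_i'+\Omega e_i,\ \ \Theta_2z_i+\tilde He_i\big)_{i=1}^N,$$

where $\Theta_1$ and $\Theta_2$ are independent uniform matrices.

Each of the $t$ rows of $\Theta_1$ is an LWE secret of dimension $\lambda$, with sample vectors $z_i$ and noise from the $e_i'$. In $t$ hybrid steps we replace all the vectors $\Theta_1z_i+e_i'$ by uniform ones. The middle entries are then uniform and independent of everything else.

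Each $e_i$ now appears only in $\tilde He_i$, where $\tilde H$ has $t-\lambda$ rows and $t$ columns. This is the knapsack form of LWE [27]. Given an instance $(\mathsf A,b)$ with $t$ samples, take the rows of $\tilde H$ to be a uniformly random basis of the left kernel of $\mathsf A$. Up to error $O(1/q)$, $\mathsf A$ has full rank and $\tilde H$ is uniform. The vector $\tilde Hb$ equals $\tilde He$ on LWE samples and is uniform otherwise. In $N$ further hybrid steps we replace all the $\tilde He_i$ by uniform vectors.

All the $r_i$ are now independent and uniform. Let $\mathcal B$ embed its input at a uniformly chosen one of the $t+N$ hybrid steps. Summing the errors gives

$$\mathrm{Adv}(\mathcal A)\le(t+N)\,\mathrm{Adv}(\mathcal B)+Nt\varepsilon+O(N/q),$$

which proves the theorem. ∎
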